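\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{$H_\infty$ Analysis by a Change of Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of You and Gattami that a
covariance semidefinite program computes the $H_\infty$ norm of any stable
discrete time system, controllable or not. The covariance constraint makes
a certain frequency dependent matrix Hermitian, and this matrix changes
sign over one turn of the unit circle. The intermediate value theorem then
produces a sinusoid, and subtracting it lowers the rank. No matrix is
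factored or diagonalized. The argument recovers a worst case input from a
single eigenvector, and it extends to bounded frequency ranges.
\end{abstract}

\section*{Notation}
We write $X^*$ for the conjugate transpose, $\Tr X$ for the trace,
$\|X\|$ for the largest singular value, and $X\succeq0$ when $X$ is
Hermitian positive semidefinite. The Euclidean norm of $v$ is $|v|$, and
$j=\sqrt{-1}$.

\section{Introduction}
We consider the computation of the $H_\infty$ norm of a Linear Time
Invariant (LTI) system from the joint covariance of its state and input.
This formulation was proposed in \cite{GB}, and it is dual to the
Kalman--Yakubovich--Popov (KYP) lemma \cite{BV}. You and Gattami
\cite[Theorem~1]{YG} proved that it is exact without controllability.

Their proof follows Rantzer \cite{Ra}. It factors the covariance, relates
two of the resulting matrices by a unitary matrix, and diagonalizes the
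latter to obtain a rank one decomposition. The shortest version of this
route that we know is that of Chao and Vandenberghe
\cite[Theorem~1 and Section~2.2]{CV}, which keeps these three steps. The
recent paper \cite[Remark~8]{VMR} also refers to \cite{Ra} for the
decomposition. Another proof \cite{YGD} approximates a feasible matrix by
Gramians of finite energy signals, at the price of longer estimates.

This paper replaces the three steps by one application of the intermediate
value theorem, followed by an induction on the rank. The only other facts
needed for this part are the continuity of the smallest eigenvalue of a
Hermitian matrix and the Cauchy--Schwarz inequality.

In addition, the matrix inequality that restricts the input to a frequency
band turns out to be exactly the sign condition that our argument needs.
The bounded frequency result of \cite{YG} therefore follows in the same
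way, without the matrix completion lemma of \cite{IMF} used there.

\section{$H_\infty$ analysis in discrete time}
\subsection{Problem formulation}
Let $\cM$ be the system
\[
x_{k+1}=Ax_k+Bw_k,\quad z_k=Cx_k+Dw_k,\quad x_0=0,
\]
with complex matrices, $x_k\in\mathbb C^n$, $w_k\in\mathbb C^m$, and $A$ of
spectral radius less than one. Its $H_\infty$ norm is
\[
\|\cM\|_\infty=\sup_{\|\mathbf w\|_p\le1}\|\mathbf z\|_p,\qquad
\|\mathbf h\|_p^2=\lim_{K\to\infty}\frac1K\sum_{k<K}|h_k|^2 .
\]
Everything below holds whether we admit only signals for which the limits
exist, or read $\lim$ as $\limsup$. Put
\begin{gather*}
E=\begin{bmatrix}I&0\end{bmatrix},\quad
F=\begin{bmatrix}A&B\end{bmatrix},\\
H=\begin{bmatrix}C&D\end{bmatrix},\quad
J=\begin{bmatrix}0&I\end{bmatrix},
\end{gather*}
and define the cone
\[
\cC=\{V\succeq0:\ EVE^*=FVF^*\}.
\]
The semidefinite program (SDP) of \cite{YG} is
\begin{equation}\label{sdp}
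\mu_{\rm opt}=\sup\{\Tr HVH^*:\ V\in\cC,\ \Tr JVJ^*\le1\}.
\end{equation}

To describe sinusoids we use half angles:
\[
N_\theta=e^{j\theta/2}E-e^{-j\theta/2}F,\qquad\text{so that } N_{2\pi}=-N_0 .
\]
Call a nonzero vector $v=(x,w)$ a \emph{phasor} of frequency $\theta$ if
$N_\theta v=0$, that is, if $e^{j\theta}x=Ax+Bw$. Then $Fv=e^{j\theta}Ev$,
so $vv^*\in\cC$. By stability $x=(e^{j\theta}I-A)^{-1}Bw$. Hence $w\neq0$
and $Hv=G(\theta)w$, where
\[
G(\theta)=C(e^{j\theta}I-A)^{-1}B+D .
\]
Let $\gamma=\max_\theta\|G(\theta)\|$. Every phasor satisfies
$|Hv|\le\gamma|w|$, and some phasor gives equality.

\subsection{Main Result}
\begin{theorem}[You and Gattami]\label{main}
We have $\mu_{\rm opt}=\|\cM\|_\infty^2=\gamma^2$. The first value is
attained by a rank one matrix, and the second by a sinusoidal input.
\end{theorem}

The proof rests on one identity. For $V\in\cC$, let $X=EVE^*=FVF^*$ and
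$R=EVF^*$. Multiplying out gives
\begin{multline}\label{herm}
N_\theta VN_\alpha^*=2\cos\tfrac{\theta-\alpha}{2}\,X\\
-e^{j(\theta+\alpha)/2}R-e^{-j(\theta+\alpha)/2}R^* ,
\end{multline}
which is Hermitian for all real $\theta$ and $\alpha$.

\begin{lemma}[Change of sign]\label{sign}
The range of every nonzero $V\in\cC$ contains a phasor.
\end{lemma}
\begin{proof}
If $N_0V=0$, take any nonzero column of $V$. Otherwise let $\cY\neq\{0\}$
be the range of $N_0V$, and let
\[
S(\theta)=N_\theta VN_0^* .
\]
By \eqref{herm}, $S(\theta)=S(\theta)^*=N_0VN_\theta^*$, so $S(\theta)$ is
a Hermitian operator on $\cY$. The kernel of $VN_0^*$ is $\cY^\perp$.
Hence $S(0)=N_0VN_0^*$ is positive definite on $\cY$, and $S(2\pi)=-S(0)$
is negative definite on $\cY$.

The smallest eigenvalue of $S(\theta)$ on $\cY$ therefore vanishes at some
$\theta\in(0,2\pi)$. Let $y\in\cY$ be a corresponding eigenvector. Then
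$v=VN_0^*y$ is nonzero, and $N_\theta v=S(\theta)y=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We show that $\mu_{\rm opt}\le\gamma^2\le\|\cM\|_\infty^2\le\mu_{\rm opt}$.

\emph{(i) $\mu_{\rm opt}\le\gamma^2$.} Let $Q=H^*H-\gamma^2J^*J$, so that
$v^*Qv\le0$ for every phasor. It suffices to prove
\begin{equation}\label{key}
\Tr QV\le0\quad\text{for all }V\in\cC .
\end{equation}
We use induction on the rank, the case $V=0$ being trivial. For $V\ne0$,
Lemma~\ref{sign} gives a phasor $v=Vu$. Scale it so that $u^*Vu=1$, and put
\[
V'=V-vv^* .
\]
By Cauchy--Schwarz, $|\xi^*Vu|^2\le\xi^*V\xi$ for all $\xi$, so
$V'\succeq0$. Both $V$ and $vv^*$ satisfy the linear equation of $\cC$, so
$V'\in\cC$. The kernel of $V'$ contains the kernel of $V$ and also $u$, so
$V'$ has smaller rank. Thus
\begin{equation}\label{split}
\Tr QV=\Tr QV'+v^*Qv\le0 .
\end{equation}

\emph{(ii) $\gamma\le\|\cM\|_\infty$.} Let $v=(x,w)$ be a phasor of
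frequency $\theta$ with $|w|=1$. The input $w_k=e^{j\theta k}w$ has unit
power and produces
\[
x_k=e^{j\theta k}x-A^kx,\qquad z_k=e^{j\theta k}Hv-CA^kx .
\]
Since $A^k\to0$, we get $\|\mathbf z\|_p=|Hv|$. Choose $v$ with
$|Hv|=\gamma$.

\emph{(iii) $\|\cM\|_\infty^2\le\mu_{\rm opt}$.} Take any input, switch it
off from time $K$ on, and let $v_k=(x_k,w_k)$ be the resulting trajectory.
It decays geometrically, so $V=\sum_{k\ge0}v_kv_k^*$ converges. Since
$Fv_k=Ev_{k+1}$ and $Ev_0=0$, we have $V\in\cC$. Normalizing $V$ by
$\Tr JVJ^*=\sum_{k<K}|w_k|^2$ gives
\[
\sum_{k<K}|z_k|^2\le\Tr HVH^*\le\mu_{\rm opt}\sum_{k<K}|w_k|^2 .
\]
(If the last sum is zero, then $V=0$ and this is trivial.) The outer sums
are unaffected by the switching off. Divide by $K$ and let $K\to\infty$.

The three values are therefore equal. The sinusoid chosen in (ii) attains
$\|\cM\|_\infty$, and its matrix $vv^*$ attains $\mu_{\rm opt}$.
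\end{proof}

\begin{remark}\normalfont
Only the route to \eqref{key} is offered as new. Step (ii) is the usual
steady state computation, also used in \cite{YG}, and the Gramian in (iii)
is that of \cite[Proposition~1]{YGD}. Unrolling the induction recovers the
known rank one decomposition of \cite{Ra,YG,CV}. The derivation there is
also brief once the square root, the unitary factorization lemma and the
spectral theorem for unitary matrices are granted. Here none of them is
needed. Unlike \cite{YG}, we also do not assume that \eqref{sdp} has a
solution, or compare the gains of its rank one terms.
\end{remark}

\begin{remark}\normalfont
The individual tools are classical. Passing from $V$ to $V'$ is
Wedderburn's rank reduction \cite{CFG}. With $T=X-R$ we have
$S(\theta)=e^{j\theta/2}T+e^{-j\theta/2}T^*$, and the angles at which such
a rotated Hermitian part is singular determine the phases of a sectorial
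matrix \cite{WCKQ}. For scalar Toeplitz covariances, our construction is
akin to Szeg\H{o} quadrature with one prescribed node \cite{JNT}. We have
not seen these ideas used to prove the exactness of \eqref{sdp}.
\end{remark}

\subsection{Extracting an optimal input}
Let $V\ne0$ be an optimal solution of \eqref{sdp}, of any rank. Then
\[
\Tr QV=\gamma^2(1-\Tr JVJ^*)\ge0,
\]
so both nonpositive terms in \eqref{split} vanish. In particular
$|Hv|=\gamma|w|$. Thus \emph{every} phasor in the range of $V$ gives a
worst case input, and it is enough to find one.

\medskip\noindent\textbf{Algorithm 1}\\
\textbf{Input:} A nonzero optimal solution $V$ of \eqref{sdp}\\
\textbf{Output:} A unit power sinusoid attaining $\|\cM\|_\infty$
\begin{enumerate}
\item If $N_0V=0$, set $\theta=0$, let $v$ be a nonzero column of $V$, and
go to step 4.
\item Let the columns of $Y$ be a basis of the range of $N_0V$. Find one
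eigenpair of the Hermitian definite problem
\[
Y^*S(\pi)Y\xi=t\,Y^*S(0)Y\xi .
\]
\item Set $v=VN_0^*Y\xi$, and take $\theta\in(0,2\pi)$ with
$\cot(\theta/2)=-t$.
\item Return $w_k=e^{j\theta k}Jv/|Jv|$.
\end{enumerate}
\medskip

To check steps 2 and 3, note that
$S(\theta)=\cos(\theta/2)S(0)+\sin(\theta/2)S(\pi)$. Hence
$N_\theta v=S(\theta)Y\xi$ is orthogonal to $\cY$. It also lies in $\cY$,
so it is zero.

\subsection{Relation to the KYP lemma}
The dual of \eqref{sdp} minimizes $\lambda\ge0$ subject to
\[
H^*H+F^*PF-E^*PE\preceq\lambda J^*J,\qquad P=P^* .
\]
As observed in \cite[Proposition~4]{YGD}, it is strictly feasible: choose
$P$ with $A^*PA-P+C^*C\prec0$, and then take $\lambda$ large. A strictly
feasible SDP with finite value has no duality gap. By Theorem~\ref{main},
the infimum of $\lambda$ is therefore $\|\cM\|_\infty^2$, which is the
bounded real form of the KYP lemma.

\section{Analysis over a Bounded Frequency Range}
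Fix $\alpha<\beta\le\alpha+2\pi$ and let
$\gamma_{\alpha,\beta}=\max_{\alpha\le\theta\le\beta}\|G(\theta)\|$. By
step (ii), this is the largest value of $\|\mathbf z\|_p$ over sinusoids of
power at most one with frequency in $[\alpha,\beta]$. To make the sign
change inside this band, we impose
\begin{equation}\label{band}
N_\beta VN_\alpha^*\preceq0 .
\end{equation}
By \eqref{herm}, the bands $[-\theta_0,\theta_0]$ and
$[\theta_0,2\pi-\theta_0]$ give, respectively,
\[
R+R^*\succeq2\cos\theta_0\,X,\qquad R+R^*\preceq2\cos\theta_0\,X .
\]
These are the low and high frequency constraints of \cite{YG}, which are
dual to the generalized KYP lemma \cite{IH}. The next result is thus the
bounded frequency result of \cite{YG}, stated for an arbitrary band; see
also \cite[Theorem~1]{CV}.

\begin{proposition}
With the added constraint \eqref{band}, the optimal value of \eqref{sdp}
is $\gamma_{\alpha,\beta}^2$.
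\end{proposition}
\begin{proof}
A phasor $v=(x,w)$ of frequency $\theta\in[\alpha,\beta]$ satisfies
\[
N_\beta vv^*N_\alpha^*
=4\sin\tfrac{\beta-\theta}{2}\sin\tfrac{\alpha-\theta}{2}\;xx^*\preceq0 .
\]
So $vv^*$ is feasible when $|w|=1$, and the value is at least
$\gamma_{\alpha,\beta}^2$.

For the converse, repeat step (i) with $\gamma_{\alpha,\beta}$ in place of
$\gamma$. We must find the phasor inside the band, and check that $V'$
still satisfies \eqref{band}. If $N_\alpha V=0$, any nonzero $v=Vu$ has
frequency $\alpha$, and $V'N_\alpha^*=0$.

Otherwise, argue as in Lemma~\ref{sign} with
$S(\theta)=N_\theta VN_\alpha^*$ on the range of $N_\alpha V$. The smallest
eigenvalue is positive at $\alpha$, and nonpositive at $\beta$ by
\eqref{band}. This gives a phasor $v=Vu$ with frequency in $(\alpha,\beta]$
and $u=N_\alpha^*y$, scaled so that $v^*u=1$.

The matrix $S'=N_\beta V'N_\alpha^*$ is Hermitian by \eqref{herm}, and
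$S'y=0$ because $V'u=0$. Given $\xi$, put
$\eta=\xi-(v^*N_\alpha^*\xi)\,y$. Then $v^*N_\alpha^*\eta=0$, and so
\[
\xi^*S'\xi=\eta^*S'\eta=\eta^*S(\beta)\eta\le0 .\qedhere
\]
\end{proof}

\section{Conclusion}
We derived the exactness of the covariance SDP from the sign change of one
Hermitian matrix function. The proof needs neither controllability nor a
factorization of the covariance. It obtains a worst case sinusoid from one
eigenvector, and it treats low, middle and high frequency bands alike.

\end{document}
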